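# Spatial Differencing for Sample Selection Models: Root-N Estimation under an Unknown Differential Equation, and the Minimax Exponent without One

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sample selection models with unobserved sub-location effects in both equations, independent errors, and a bounded number of comparable neighbours. Suppose that the density of a selected outcome is analytic and solves a linear differential system with polynomial coefficients, in which $k$ parameters vary across space. Normal, Student and Gallant–Nychka errors qualify, as do their finite mixtures. Given a continuous excluded regressor and conditions on how the covariates are sampled, one estimator based on groups of $2k+2$ selected neighbours is root-$N$ consistent and asymptotically normal for the outcome slopes, at each such distribution. It needs to know neither the error distribution nor the differential system. The result holds with many independent locations. It also holds in a single planar region when the local distribution of the data is Hölder in total variation with exponent above one half. Smoothness of the errors gives no comparable guarantee. For every group size we construct an infinitely differentiable error density for which, even when it is known, the slower rate of Kyriazidou's kernel estimator is minimax up to logarithms.

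## 1 Introduction

Nearby individuals share much of what the researcher cannot observe. In a linear model, subtracting their outcomes removes it (Black, 1999; Duranton, Gobillon and Overman, 2011). Klein and Tchuente (2020) ask whether this strategy survives sample selection. The difficulty is that the local effect $\theta$ of the selection equation enters the outcome through the inverse Mills ratio $\lambda$. Their Assumption I3 removes it by requiring
$$\lambda(a_1+\theta)-\lambda(a_1)=\lambda(a_2+\theta)-\lambda(a_2)$$
for neighbours with selection indices $a_1$ and $a_2$. But $\lambda$ is strictly convex (Sampford, 1953), so for $\theta\neq0$ this equality forces $a_1=a_2$. Restricting attention to pairs with nearly equal indices leads to the estimator of Kyriazidou (1997), which converges more slowly than root-$N$.

We ask when a fixed number of neighbours delivers the parametric rate. Knowledge of the error distribution turns out to be neither necessary nor sufficient.

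Our first result is positive. Think of municipalities whose tax rates are observed only above a legal floor, with unobserved amenities shifting both equations. Suppose only that the errors follow some finite mixture of normal or Student laws, with unknown components in unknown number. Under the covariate conditions of Section 2, groups of six selected neighbours then give root-$N$ estimates and valid standard errors. The method replaces subtraction by a differential operator that annihilates the joint density of neighbours' outcomes, whatever their common effects. This operator is estimated from the data. The central step shows that the *lowest* such operator always identifies the slopes, both globally and to first order. Many independent locations are not needed, since one region with Lipschitz heterogeneity is enough.

Our second result is negative. For suitable smooth errors, a scalar selection effect can imitate an arbitrary polynomial selection correction. Kyriazidou's rate then cannot be improved in the worst case, apart from logarithms, for any fixed number of neighbours. This holds even though the errors are independent and identically distributed with a known density, and the selection slopes are known.

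The paper relates to two literatures. In work on selection with fixed effects, Wooldridge (1995) and Rochina-Barrachina (1999) obtain the parametric rate by restricting the conditional distribution of the selection effect. Kyriazidou (1997) avoids such restrictions and establishes attainable rates. We know of no matching lower bound under independent errors. In work on incidental parameters, Bonhomme (2012) constructs moments free of the effects for a specified likelihood, and Dhaene and Weidner (2023) give an approximate version. As Bonhomme and Dano (2023) stress, the existence of such moments does not ensure identification. Honoré (1998), following Amemiya (1973), obtains moments for normal Tobit panels by integration by parts, as we do. Here the likelihood is left unspecified, and identification and the rank condition are proved.

Several tools are borrowed. Lemma 1 is the elimination argument of Lipshitz (1988) and Zeilberger (1990), and we claim no novelty for it. Differentiating a relation of minimal degree is a standard device of the polynomial method (Guth, 2016). Splitting a group to obtain a square appears in Vandermeulen and Scott (2019). Our criterion uses a continuum of moments (Carrasco and Florens, 2000) and resembles minimum Stein discrepancy (Barp et al., 2019). The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

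Section 2 treats identification, estimation and standard errors. Section 3 gives the minimax result, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Sample Selection Models with Local Error Distributions

Individual $i$ has covariates $X_i=(x_i,v_i)\in\mathbb R^p\times\mathbb R$ and latent variables
$$y^*_{1i}=v_i+x_i'\beta+\theta+\varepsilon_{1i},\qquad y^*_{2i}=x_i'\delta+\gamma+\varepsilon_{2i}.\tag{1}$$
We observe $y_i=y^*_{2i}$ when $D_i=1\{y^*_{1i}>0\}$ equals one. The regressor $v_i$ is excluded from the outcome equation, and its coefficient is normalized to one. The effects $(\gamma,\theta)$ and the error distribution belong to the sub-location. Given the sub-location, the error pairs are independent across individuals and independent of the covariates.

Write $r_i=y_i-x_i'\delta_0$ and $a_i=v_i+x_i'\beta_0$, where the subscript zero denotes true values. Define the *kernel* $q$ of a sub-location by
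$$q(r,a)\,dr=\Pr(\gamma+\varepsilon_2\in dr,\ a+\theta+\varepsilon_1>0).$$
Let $G$ be the unknown distribution of sub-locations.

**Assumption I1.** For $G$-almost every sub-location, $q$ is real analytic on $\mathbb R^2$, and there are $\alpha\in\mathbb R^k$ and a vector $F(r,a)$ of smooth functions such that
$$q=c(r,a,\alpha)'F,\qquad d(r,a,\alpha)\,\partial_rF=B(r,a,\alpha)F,\qquad d(\cdot,\cdot,\alpha)\not\equiv0.\tag{2}$$
The vector $c$, scalar $d$ and matrix $B$ have polynomial entries and are common to all sub-locations.

The researcher needs an upper bound on $k$, but does not know $c$, $d$, $B$ or the length of $F$.

For examples, take $F=(q,q_a)'$ with $q_a=\partial_aq$, and first set the effects to zero. Standard normal errors with correlation $\rho\in(-1,1)$ give
$$\partial_rq=-rq+\rho q_a,\qquad (1-\rho^2)\,\partial_rq_a=-(r+\rho a)q_a.\tag{3}$$
Bivariate Student errors with $\nu$ degrees of freedom give
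$$(\nu+r^2)\,\partial_rq=-(\nu+1)rq+(\rho\nu-ar)q_a,$$
$$[\nu(1-\rho^2)+r^2+2\rho ra+a^2]\,\partial_rq_a=-(\nu+2)(r+\rho a)q_a.$$

If the error density is a polynomial times a normal density (Gallant and Nychka, 1987), integration by parts writes its kernel as a polynomial combination of the two normal functions in (3). Finite mixtures are covered by stacking the vectors $F$. The admissible error densities are therefore dense in $L^1$ among all densities.

Replacing $(r,a)$ by $(r-\gamma,a+\theta)$ gives $k=2$ in all these examples. Letting both scales vary across space gives $k=4$. Letting a correlation vary as well gives $k=5$.

We use two elementary facts below. The kernel is nondecreasing in $a$. Also, $q(\cdot,a)$ is positive almost everywhere for every $a$. Otherwise it would vanish identically in $r$, then for all smaller $a$, and then everywhere by analyticity.

### 2.1 Identification via Differential Operators

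For $T$ neighbours, let $f_q(r,a)=\prod_{i=1}^Tq(r_i,a_i)$. An *operator* is a finite sum
$$L=\sum_\nu \ell_\nu(r,a)\,\partial_r^\nu,$$
where $\nu$ is now a multi-index and the $\ell_\nu$ are real polynomials on $\mathbb R^{2T}$. We say that $L$ *removes* $q$ if $Lf_q\equiv0$. A nonzero operator that removes $G$-almost every $q$ is a *differencing operator*.

The normal case explains the name. Put $U_i=\partial_{r_i}+r_i$. When $\rho=0$, we have $U_if_q=\gamma f_q$. So $U_1-U_2$ removes $q$, and integrating gives the usual restriction $E[r_1-r_2]=0$. When $\rho\ne0$, put $W_i=(1-\rho^2)\partial_{r_i}+r_i+\rho a_i$. Equation (3) gives $(W_i-\gamma+\rho\theta)(U_i-\gamma)f_q=0$. The $4\times4$ determinant with rows $(1,U_i,W_i,W_iU_i)$ therefore removes $q$ for all $(\gamma,\theta)$.

**Lemma 1.** *Under I1, a differencing operator exists whenever $T\ge k+1$.*

**Proof.** Let $n_F$ be the length of $F$, and let $D$ bound the degrees of $c,d,B$ in $\alpha$. Induction gives $d^l\partial_r^lq=c_l'F$, where
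$$c_0=c,\qquad c_{l+1}=d\,\partial_rc_l-l(\partial_rd)c_l+B'c_l.$$
The degree of $c_l$ in $\alpha$ is at most $(l+1)D$. For $\nu\in\{0,\dots,M\}^T$ it follows that
$$\prod_i d(r_i,a_i,\alpha)^M\,\partial_r^\nu f_q=C_\nu(r,a,\alpha)'\bigotimes_iF(r_i,a_i),$$
where $C_\nu$ is a polynomial vector of degree at most $T(M+1)D$ in $\alpha$.

Over the field of rational functions of $(r,a)$, these $(M+1)^T$ vectors lie in a space of dimension $n_F^T\binom{T(M+1)D+k}{k}=O(M^k)$. They are dependent for large $M$. Clearing denominators gives $\sum_\nu\ell_\nu C_\nu=0$, with polynomials $\ell_\nu(r,a)$ that are not all zero. Then $Lf_q$ vanishes on a dense set, and hence everywhere. ∎

Fix $T\ge k+1$. A *neighbourhood* consists of $2T$ selected individuals. Attach to each sub-location a probability law $H$ for $(x,v)$, whose role is specified in I3.

**Assumption I2.** There is a set $S\subset\mathbb R^p$, contained in no affine hyperplane, such that for almost every sub-location:

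1. under $H$, the distribution of $v$ given $x$ has no atoms;
2. every polynomial that vanishes on the support of $x$ vanishes on $S$.

The second part holds if $x$ has a density in every sub-location. It also holds if $x$ has a common support not contained in a hyperplane, so discrete regressors are allowed.

**Assumption I3.** In the population, the members of a neighbourhood share a sub-location drawn from $G$, and one of the following holds.

- **(a) Cross-section.** Given the sub-location, they are independent draws from its selected law
$$P(dy,dX)\propto q(y-x'\delta_0,\,v+x'\beta_0)\,dy\,H(dX).\tag{4}$$
- **(b) Dependent covariates.** $H$ is a common reference law. Given $q$, the $2T$ covariate vectors have a density $\pi(X\mid q)$ with respect to $H^{2T}$. On each bounded set of $X$ we have $0<\underline\pi(q)\le\pi(X\mid q)\le\overline\pi(q)$, with $\int\overline\pi\,dG<\infty$. The group is retained when all its members are selected.

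In (a), the local covariate law can depend on the effects in any way consistent with I2. Case (b) also covers panels with serially independent errors. Neither case requires the distribution of the effects to be smooth in the covariates.

Let $w$ collect the outcomes and covariates of a neighbourhood, and put $\psi_t(w)=\exp(\mathrm i\,t'w-|w|^2/2)$. For $\vartheta=(\delta,\beta)$ define
$$L^*_\vartheta\psi=\sum_\nu(-1)^{|\nu|}\partial_y^\nu\big[\ell_\nu(y-x\delta,\,v+x\beta)\,\psi\big],$$
where the derivatives and coefficients involve the first $T$ individuals only. Our moment function is
$$g_t(w;\vartheta,L)=\frac1{(2T)!}\sum_\sigma(L^*_\vartheta\psi_t)(w_\sigma),\tag{5}$$
the sum being over all orderings of the individuals.

We view $g$ as an element of $L^2$ of the standard normal law in $t$, with the real part of the usual inner product. For $L$ in a finite-dimensional space, $g$ is a polynomial in $(\vartheta,L)$. Its coefficients are bounded continuous functions of $w$.

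We also need operators $\Lambda_x$ whose coefficients are polynomials in $(r,a,x_1,\dots,x_T)$. Write $g[\Lambda]$ for the corresponding function (5), formed with the true $(r,a)$.

**Lemma 2.** *If $L$ removes $q$, then $g(w;\vartheta_0,L)$ has mean zero given the sub-location and the covariates. Conversely, under I1 to I3, $Eg[\Lambda]=0$ implies that $\Lambda_x$ removes almost every $q$, for every $x\in S^T$.*

The proof is in the Appendix. The next lemma shows that a differencing operator must react to a shift in outcomes.

**Lemma 3.** *(i) Let $\mathcal V_1,\dots,\mathcal V_T$ be infinite-dimensional spaces of analytic functions on $\mathbb R$. No nonzero differential operator with coefficients polynomial in $r$ annihilates every product $\prod_i\phi_i(r_i)$ with $\phi_i\in\mathcal V_i$.*

*(ii) Let $L\ne0$ remove an analytic kernel $q$. Suppose that, for each $i$, its coefficients are unchanged when $(r_i,a_i)$ is translated by $e=(e_1,e_2)$. Then $e_1=0$. If $e_2\neq0$, then $L$ does not involve $a$.*

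**Proof.** (i) A nonzero linear ordinary differential operator has a finite-dimensional space of analytic solutions. Hence the linear map that sends a one-variable operator $A$ to the function $(\phi,r)\mapsto(A\phi)(r)$ on $\mathcal V_i\times\mathbb R$ is injective. A tensor product of injective linear maps is injective.

(ii) Changing the sign of $e$ if necessary, take $e_2\ge0$. Suppose $e_1\ne0$, and fix $a$ at which $L(\cdot,a)\ne0$. By invariance, $L(\cdot,a)$ annihilates all products of the functions
$$\phi_{i,n}(r)=q(r+ne_1,\,a_i+ne_2),\qquad n=0,1,\dots$$
Monotonicity gives $\int\phi_{i,n}\ge\int\phi_{i,0}>0$. On the other hand,
$$\int_0^1\phi_{i,n}\le\Pr(\gamma+\varepsilon_2\in[ne_1,ne_1+1])\to0.$$
On a finite-dimensional space of integrable analytic functions, the norms of $L^1[0,1]$ and $L^1(\mathbb R)$ are equivalent. So for each $i$ the $\phi_{i,n}$ span an infinite-dimensional space, which contradicts (i). The last claim holds because a periodic polynomial is constant. ∎

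List the monomials $r^ja^l\partial_r^\nu$ as $M_1,M_2,\dots$ in order of total degree $|j|+|l|+|\nu|$, breaking ties in any fixed way. Give operators the Euclidean norm of their coefficients. Let $\mathcal L_K$ be the span of the first $K$ monomials, and $\mathcal L_K^0$ the span of those among them that do not involve $a$. We search through
$$\mathcal L_1^0,\ \mathcal L_1,\ \mathcal L_2^0,\ \mathcal L_2,\ \dots\tag{6}$$
On $\mathcal L_K^0$ the moments do not depend on $\beta$, and there $\vartheta$ stands for $\delta$ alone. Let $\mathcal L_*$ be the first space in (6) that contains a differencing operator. It exists by Lemma 1.

**Theorem 1.** *Consider model (1) under I1 to I3, with $T\ge k+1$.*

1. *Up to sign, $\mathcal L_*$ contains exactly one differencing operator $L_0$ of norm one.*
2. *In the spaces preceding $\mathcal L_*$, the equation $Eg(w;\vartheta,L)=0$ has no solution with $\|L\|=1$. In $\mathcal L_*$ its only such solutions are $(\vartheta_0,\pm L_0)$. In particular, $\delta_0$ is identified.*
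3. *The derivative $\Gamma$ of $Eg$ at $(\vartheta_0,L_0)$ is injective on directions $(\dot\vartheta,\dot L)$ with $\dot L\in\mathcal L_*$ and $\dot L\perp L_0$.*
4. *Suppose the functions $q(\cdot,a)$, $a\in\mathbb R$, span an infinite-dimensional space with positive probability. Then $L_0$ involves $a$, so $\beta_0$ is identified too.*

**Proof of Theorem 1.** Let $K$ be the least index for which $\mathcal L_K$ contains a differencing operator. Two linearly independent ones could be combined to cancel $M_K$. This proves part 1 and shows that $L_0$ has a nonzero coefficient on $M_K$.

Translating the variables of a monomial adds only monomials of lower total degree. Translation is therefore an invertible map of $\mathcal L_K$ that preserves the coefficient on $M_K$. Similarly, differentiating the coefficients maps $\mathcal L_K$ into $\mathcal L_{K-1}$.

For part 2, suppose $0\ne L\in\mathcal L_K$ and $Eg(w;\vartheta,L)=0$. Put
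$$e(x)=\big(-x'(\delta-\delta_0),\ x'(\beta-\beta_0)\big).$$
Then $g(w;\vartheta,L)=g[\Lambda]$, where $\Lambda_x$ is $L$ with each $(r_i,a_i)$ translated by $e(x_i)$. By Lemma 2 and the uniqueness just shown, $\Lambda_x$ is a multiple of $L_0$ for every $x\in S^T$. Comparing coefficients on $M_K$ gives
$$\Lambda_x=c_*L_0\quad\text{for all }x\in S^T,$$
with a single constant $c_*\neq0$.

Now change the $i$th component of $x$ from $\tilde s\in S$ to $s\in S$. This shows that $L_0$ is invariant under translation of $(r_i,a_i)$ by $e(s-\tilde s)$, for every $i$. The differences $s-\tilde s$ span $\mathbb R^p$. Lemma 3(ii) gives $\delta=\delta_0$, and it gives $\beta=\beta_0$ unless $L_0$ is free of $a$. In both cases $L=c_*L_0$. Every space up to $\mathcal L_*$ lies in $\mathcal L_K$, so part 2 follows.

For part 3, put $\dot e(x)=(-x'\dot\delta,x'\dot\beta)$. Let $\nabla_{i,e}$ differentiate the coefficients of an operator with respect to $(r_i,a_i)$ in direction $e$. Then $\Gamma(\dot\vartheta,\dot L)=Eg[\Lambda]$ with
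$$\Lambda_x=\dot L+\sum_i\nabla_{i,\dot e(x_i)}L_0.$$
If this mean is zero, Lemma 2 gives $\Lambda_x=c_*L_0$ on $S^T$. The constant does not depend on $x$, because the sum lies in $\mathcal L_{K-1}$. Hence $\nabla_{i,\dot e(s-\tilde s)}L_0=0$ for all $i$ and all $s,\tilde s\in S$. This is again translation invariance, and Lemma 3(ii) gives $\dot\vartheta=0$. Then $\dot L=c_*L_0$, and orthogonality gives $\dot L=0$.

Part 4 follows from Lemma 3(i). ∎

The condition in part 4 holds for normal errors with $\rho\ne0$, because distinct translates of a normal distribution function are linearly independent. The conclusions about $\delta$ do not need it, so they also cover the absence of selection bias.

### 2.2 Estimation and Asymptotic Properties

The data are $J$ disjoint neighbourhoods $w_1,\dots,w_J$, containing $N=2TJ$ selected individuals. Write $\bar g(\vartheta,L)=J^{-1}\sum_jg(w_j;\vartheta,L)$. Given a parameter set $\Theta$ and a tolerance $\epsilon_J$, the procedure has two steps.

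**Step 1.** Find the first space in (6) on which the minimum of $\|\bar g(\vartheta,L)\|$, over $\vartheta\in\Theta$ and $\|L\|=1$, is at most $\epsilon_J$. Stop at the $J$th space if no earlier one qualifies.

**Step 2.** Let $(\hat\vartheta,\hat L)$ be a minimizer on that space.

For fixed $\vartheta$, minimizing over $L$ is a smallest-eigenvalue problem. No first-stage probit is estimated, and no data on unselected individuals are used.

The next assumption allows neighbours to be similar without being identical. The norm on measures is total variation.

**Assumption E1.** Either the neighbourhoods are independent draws from the population in I3, or I3(a) describes the limit of the following design.

1. The individuals are independent. Individual $i$ has a law $P_i$ of the form (4), with its own analytic kernel $q_i$, its own $H_i$, and slopes $\vartheta_J\to\vartheta_0$. All of these may depend on $J$.
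2. The empirical distribution of the $P_i$ converges weakly to the distribution of $P$ under $G$, where laws carry the weak topology.
3. Some $L_J\in\mathcal L_*$ of norm one removes every $q_i$.

In the second case define
$$V_J=\frac1J\sum_{j=1}^J\ \max_{i,l\text{ in neighbourhood }j}\|P_i-P_l\|^2.$$
In the first case set $V_J=0$, $\vartheta_J=\vartheta_0$ and $L_J=L_0$. Condition 3 holds automatically, with $L_J=L_0$, when each $q_i$ is a draw from $G$. Stating it separately also allows drifting error distributions.

**Assumption E2.** $\Theta$ is compact and $\vartheta_0$ is interior. Moreover, $\epsilon_J\to0$ and $(J^{-1/2}+V_J)/\epsilon_J\to0$.

**Theorem 2.** *Under I1 to I3, E1 and E2, with $T\ge k+1$, Step 1 selects $\mathcal L_*$ with probability tending to one, and*
$$\hat\vartheta-\vartheta_J=O_p(J^{-1/2}+V_J).$$
*If $V_J=o(J^{-1/2})$, then*
$$\sqrt J(\hat\vartheta-\vartheta_J)\to^d\mathcal N(0,\Sigma),\qquad\Sigma=E[\varphi\varphi'],$$
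*where $\varphi(w)$ is the $\vartheta$ block of $-(\Gamma^*\Gamma)^{-1}\Gamma^*g(w;\vartheta_0,L_0)$. The matrix $\Sigma$ is positive definite.*

**Proof of Theorem 2.** See the Appendix.

Differences between neighbours enter only through their squares, because (5) is symmetric in the individuals. This has a useful consequence for a single region.

**Corollary.** *Let the sites $s$ of the selected individuals be independent draws from any distribution on $[0,1]^2$. Given the sites, let the individuals be independent with laws $P_s$ of the form (4), satisfying I1 and I2. Suppose $\|P_s-P_{s'}\|\le C|s-s'|^\tau$ for some $\tau\in(0,1]$. Order the sites along a Hilbert curve and form consecutive groups of $2T$, with $T\ge k+1$. Take $\Theta$ as in E2 and $\epsilon_J=1/\log J$. Then*
$$\hat\delta-\delta_0=O_p(N^{-1/2}+N^{-\tau}),$$
*and $\hat\delta$ is root-$N$ asymptotically normal if $\tau>1/2$.*

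**Proof.** Condition on the sites. Almost surely E1 holds, because empirical distributions of independent draws converge weakly. The Hilbert curve maps $[0,1]$ onto the square and is Hölder with exponent $1/2$. The groups occupy parameter intervals whose lengths $l_j$ sum to at most one. By concavity, $V_J\le C'J^{-1}\sum_jl_j^\tau\le C'J^{-\tau}$. ∎

This ordering of sites is due to Bartholdi and Platzman (1982). The exponent $1/2$ is one quarter of the spatial dimension, a threshold familiar from Robins et al. (2009).

### 2.3 Estimator of Variance

Let $\hat\Gamma$ be the derivative of $\bar g$ at $(\hat\vartheta,\hat L)$ with respect to $\vartheta$ and to the directions orthogonal to $\hat L$. Let $\hat\varphi_j$ be the $\vartheta$ block of $-(\hat\Gamma^*\hat\Gamma)^{-1}\hat\Gamma^*g(w_j;\hat\vartheta,\hat L)$.

**Theorem 3.** *Under the assumptions of Theorem 2, $\hat\Sigma=J^{-1}\sum_j\hat\varphi_j\hat\varphi_j'\to^p\Sigma$. If $\xi_j$ are independent random signs, the law of $J^{-1/2}\sum_j\xi_j\hat\varphi_j$ given the data converges in probability to $\mathcal N(0,\Sigma)$.*

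**Proof of Theorem 3.** The proof of Theorem 2 gives consistency of $(\hat\vartheta,\hat L)$ and of $\hat\Gamma$ in a fixed chart of the unit sphere. The $\vartheta$ block depends neither on the chart nor on the sign of $\hat L$. Since $g$ has bounded coefficients, $\max_j|\hat\varphi_j-\varphi(w_j)|\to^p0$. Equation (A2) below, applied to $\varphi\varphi'$, proves the first claim. The second follows from Lindeberg's theorem, because $\max_j|\hat\varphi_j|=O_p(1)$. ∎

When $V_J=o(J^{-1/2})$, Wald intervals and the score wild bootstrap of Kline and Santos (2012) are therefore asymptotically valid. Both account for the estimation of the operator.

## 3 The Minimax Rate without a Differential Equation

We now drop Assumption I1 and consider a design that is otherwise favourable to the researcher. There are $J$ independent and identically distributed sub-locations, each with $n\ge2$ individuals. The regressor $x$ is scalar, and $\beta=0$ is known, so $a_i=v_i$. The $2n$ covariates $X=(x_i,a_i)_{i\le n}$ are independent and uniform on $[0,1]$. The error pairs have a common density $p_\varepsilon$, and they are independent of each other and of $(X,\gamma,\theta)$. All covariates and selection indicators are observed.

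Given a conditional distribution of $(\gamma,\theta)$ at every $X$, define
$$p_{12}(X)=E[D_1D_2\mid X],\qquad b(X)=E[D_1D_2(\varepsilon_{21}-\varepsilon_{22})\mid X].$$
The function $b$ is the selection bias left after differencing. By symmetry it vanishes when $a_1=a_2$.

Let $\mathcal C_\kappa(p_\varepsilon)$ contain all slopes $|\delta|\le1$ and all conditional distributions of the effects such that $p_{12}\ge1/4$, and such that the derivatives of $p_{12}$ and $b$ in $a_1$ of orders $1,\dots,\kappa$ exist and are bounded by one. This is the kind of smoothness assumed by Kyriazidou (1997).

**Theorem 4.** *Fix integers $n\ge2$, $\kappa\ge1$ and $m\ge1$.*

1. *Kernel-weighted pairwise differencing estimates $\delta$ with error $O_p(J^{-\kappa/(2\kappa+1)})$, uniformly over all $p_\varepsilon$ with $E\varepsilon_2^2\le4$ and all members of $\mathcal C_\kappa(p_\varepsilon)$.*
2. *There are a constant $C$ and a positive, infinitely differentiable density $p_\varepsilon$, not depending on $J$, with $E\varepsilon_2^2\le4$ and bounded derivatives up to order $m$, such that*
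$$\liminf_{J\to\infty}\ \inf_{\tilde\delta}\ \sup_{\mathcal C_\kappa(p_\varepsilon)}\Pr\Big(|\tilde\delta-\delta|\ge \frac{J^{-\kappa/(2\kappa+1)}}{(\log J)^{C}}\Big)\ge\frac12 .$$
*The infimum is over all estimators, including those that know $p_\varepsilon$. The bound holds even if $\gamma=0$ is known.*

**Proof of Theorem 4.** See the Appendix.

Part 1 is Kyriazidou's calculation, and part 2 is the new statement. Neither independence of the errors nor any fixed number of additional neighbours changes the worst-case exponent. The proof builds a selection correction whose small oscillations contain a large catalogue of polynomials. Changing the scalar $\theta$ then selects any polynomial in the catalogue at all $n$ indices at once.

## 4 Conclusion

When the selection kernel is analytic and satisfies a polynomial differential system with $k$ local parameters, groups of $2k+2$ selected neighbours support root-$N$ inference under our covariate conditions. The error distribution need not be specified, and one region with sufficiently smooth heterogeneity can replace many independent locations. For errors that are merely smooth, the worst-case exponent is that of kernel differencing, even when their distribution is known.

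The two statements are of different kinds. Theorem 4 is a worst-case result. Theorem 2 holds at each admissible population and along the sequences in E1, and we do not claim uniformity over the whole class in I1. We also make no claim of efficiency, and we do not estimate the error correlation. The lowest operator may have many terms, so the finite-sample behaviour of the procedure remains to be studied.

## Appendix

### Proof of Lemma 2

If $Lf_q=0$, integration by parts gives $\int(L^*\phi)f_q\,dy=0$ for every smooth $\phi$ of compact support. Apply this to smooth truncations of $\psi_t$. Their images under $L^*$ converge uniformly, and $f_q$ is integrable. This proves the first claim.

For the converse we may take the neighbourhood to be exchangeable and omit the average over orderings. In case (b) this replaces $\pi$ by its symmetrization, which satisfies bounds of the same form. Superscripts $(1)$ and $(2)$ denote the two halves of the neighbourhood.

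For the covariates $X$ of $T$ individuals, define
$$u_q(X;\xi)=\int\Lambda_x^*\big[e^{\mathrm i\xi'y-|y|^2/2}\big]\,f_q(r,a)\,dy .$$
This function is continuous in $(X,\xi)$, because $a\mapsto q(\cdot,a)$ is continuous in $L^1$. On bounded sets it is bounded uniformly in $q$. We first show that, for almost every sub-location,
$$u_q(X;\xi)=0\quad\text{for all }\xi\text{ and all }X\in\operatorname{supp}H^T.\tag{A1}$$

*Case (a).* The hypothesis says that
$$E\big[(\Lambda^*\psi_{t_1})(w^{(1)})\,\psi_{t_2}(w^{(2)})\big]=0\quad\text{for all }t_1,t_2.$$
By uniqueness of Fourier transforms, $\psi_{t_2}$ may be replaced by any bounded function. Choose the complex conjugate of $\Lambda^*\psi_{t_1}$. The halves are conditionally independent and identically distributed, so
$$\int\big|E_{P^T}\Lambda^*\psi_{t_1}\big|^2\,dG=0.$$
By continuity, for almost every sub-location the inner mean vanishes for all $t_1$. Fourier uniqueness in the covariates, and continuity of $u_q$, give (A1).

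*Case (b).* Apply Fourier uniqueness in all the covariates and in $y^{(2)}$. Then integrate over $y^{(2)}$ against the conjugate of the test function that defines $u_q(X^{(2)};\xi)$. For $H^{2T}$-almost every $X$ this yields
$$\int\pi(X\mid q)\,u_q(X^{(1)};\xi)\,\overline{u_q(X^{(2)};\xi)}\,dG=0.$$
Fix $X^0\in\operatorname{supp}H^T$, and let such $X$ tend to $(X^0,X^0)$. Suppressing $\xi$, we obtain
$$\int\underline\pi\,|u_q(X^0)|^2dG\le\int\overline\pi\,\Big||u_q(X^0)|^2-u_q(X^{(1)})\overline{u_q(X^{(2)})}\Big|\,dG\to0$$
by dominated convergence. Using a countable dense set of $(X^0,\xi)$, and continuity, gives (A1).

*From (A1) to the conclusion.* By Fourier inversion, every smooth function of compact support is a superposition of the functions $e^{\mathrm i\xi'y-|y|^2/2}$. So (A1) gives $\Lambda_xf_q(r,a)=0$ for all $r$ and all covariates in the support.

For almost every $x_i$, the admissible values of $a_i$ are uncountable, by the first part of I2. Analyticity extends the identity to all $a$, one coordinate at a time. For fixed $(r,a)$, the left side is a polynomial in $(x_1,\dots,x_T)$ that vanishes on the product of the supports. The second part of I2, applied to one individual at a time, extends the identity to $S^T$. ∎

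### Proof of Theorem 2

*Averages.* Let $\Upsilon$ be a bounded symmetric function of $2T$ individuals, with values in a separable Hilbert space. Within a neighbourhood write $P_i=\bar P+\Delta_i$, where $\sum_i\Delta_i=0$. Expand both $E_{\otimes P_i}\Upsilon$ and $(2T)^{-1}\sum_iE_{P_i^{2T}}\Upsilon$ by multilinearity. The constant terms agree. By symmetry, the linear terms depend only on $\sum_i\Delta_i$, so they vanish. Hence
$$\Big\|E_{\otimes P_i}\Upsilon-\frac1{2T}\sum_iE_{P_i^{2T}}\Upsilon\Big\|\le C\,\|\Upsilon\|_\infty\max_{i,l}\|P_i-P_l\|^2.$$

If $\Upsilon$ is also continuous, then $P\mapsto E_{P^{2T}}\Upsilon$ is bounded and weakly continuous. Neighbourhoods are independent, so their average has variance $O(1/J)$. Assumption E1 and $V_J\to0$ now give
$$\frac1J\sum_j\Upsilon(w_j)\to^pE\Upsilon.\tag{A2}$$

Put $\omega_J=(\vartheta_J,L_J)$. By Lemma 2, $g(w;\omega_J)$ has mean zero under every $P_i^{2T}$. The same inequality gives
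$$\frac1J\sum_j\|Eg(w_j;\omega_J)\|=O(V_J),\qquad\|\bar g(\omega_J)\|=O_p(J^{-1/2}+V_J).\tag{A3}$$
For independent draws from the population, (A2) and (A3) are immediate.

*Selection and consistency.* Apply (A2) to the finitely many coefficients of $g$. On each fixed space in (6), $\bar g$ and its derivatives then converge to those of $Eg$, uniformly over $\vartheta\in\Theta$ and $\|L\|=1$.

By Theorem 1 and compactness, $\min\|Eg\|>0$ on each of the finitely many spaces preceding $\mathcal L_*$. These spaces are rejected with probability tending to one. By (A3) and E2, $\mathcal L_*$ is accepted with probability tending to one. Its only zeros are $(\vartheta_0,\pm L_0)$. After choosing signs, both $\omega_J$ and $\hat\omega=(\hat\vartheta,\hat L)$ therefore converge to $\omega_0=(\vartheta_0,L_0)$.

*Rate and limit law.* Work in a smooth chart of the sphere near $L_0$. The first-order condition is $\hat\Gamma^*\bar g(\hat\omega)=0$. Also $\bar g(\hat\omega)=\bar g(\omega_J)+\tilde\Gamma(\hat\omega-\omega_J)$, where $\tilde\Gamma$ averages the derivative along the segment. Both $\hat\Gamma$ and $\tilde\Gamma$ converge to $\Gamma$, and $\Gamma^*\Gamma$ is invertible by Theorem 1. Thus
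$$\hat\omega-\omega_J=-\big[(\Gamma^*\Gamma)^{-1}\Gamma^*+o_p(1)\big]\,\bar g(\omega_J).$$
Together with (A3), this gives the rate.

The $\vartheta$ block of the leading term is an average of independent, uniformly bounded vectors. Their average mean is $O(V_J)$. Their average covariance tends to $\Sigma$, by (A2) and (A3). When $V_J=o(J^{-1/2})$, Lindeberg's theorem gives the normal limit.

*Nonsingularity.* Suppose $z'\Sigma z=0$, so that $z'\varphi=0$ almost surely. Let $E_t$ denote expectation in the population with slopes $\vartheta_0+tz$ and everything else unchanged. Since $q(\cdot,a)>0$ almost everywhere, this law is absolutely continuous with respect to the original one. By Scheffé's lemma it converges to the original law as $t\to0$.

Lemma 2 gives $E_tg(w;\vartheta_0+tz,L_0)=0$. Hence $E_tg(w;\omega_0)=-t\,\Gamma(z,0)+o(t)$, and so $E_t\varphi=tz+o(t)$. Absolute continuity gives $z'E_t\varphi=0$. Therefore $z=0$. ∎

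### Proof of Theorem 4

Put $h=J^{-1/(2\kappa+1)}$. Constants may depend on $n$, $\kappa$ and $m$.

**Upper bound.** Let $K$ be bounded and supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\kappa-1$. Regress $y_1-y_2$ on $x_1-x_2$, using the instrument
$$h^{-1}K\big((a_1-a_2)/h\big)\,1\{1/4\le a_2\le3/4\}\,D_1D_2\,(x_1-x_2).$$
The estimation error is a ratio of two averages, each with variance $O(1/(Jh))$. A Taylor expansion of $b$ about $a_1=a_2$ shows that the numerator has mean $O(h^\kappa)$. The denominator has mean at least $1/48-O(h)$. This proves part 1.

**Lower bound.** The proof has five steps.

*Step 1: a quadrature rule.* Let $\mathcal B=[0,1]\times[-1,1]^n$. For an integer $M\ge1$ put $\epsilon=c_0M^{-2n-4}$, with $c_0$ small. We claim that any finite $8\epsilon$-dense subset of $\mathcal B$ supports a probability measure with the same moments as the uniform law on $\mathcal B$, up to total degree $M$. Distances are in the supremum norm.

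If the claim fails, a separating hyperplane gives a polynomial $Q$ of degree at most $M$ that is nonnegative on the subset and satisfies $\int_{\mathcal B}Q<0$. Normalize so that $\sup_{\mathcal B}|Q|=1$. Markov's polynomial inequality gives $|\nabla Q|\le CM^2$ on $\mathcal B$. Hence $Q\ge-C\epsilon M^2>-1$, so $Q$ attains the value one. It then exceeds $1/2$ on a set of volume at least $C^{-1}M^{-2(n+1)}$. For small $c_0$ its integral is positive, a contradiction.

*Step 2: a catalogue.* Let $\mathcal A$ be an $\epsilon$-dense grid in $[-2,2]^n$, with $|\mathcal A|\le C\epsilon^{-n}$. We claim that there are an integer $\Omega$, with $1/\epsilon\le\Omega\le CM^C$, and labels $c(j)\in\mathcal A$ for $0\le j<3\Omega$, with the following property.

> For all $j_1,\dots,j_n\in\{0,\dots,\Omega\}$, all $c\in\mathcal A$, and every interval $I\subset[0,1]$ of length $\epsilon$, some integer $t$ with $t/\Omega\in I$ satisfies $c(j_i+t)=c$ for every $i$.

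Draw the labels independently and uniformly. Each interval supplies $\lfloor\epsilon\Omega\rfloor$ consecutive values of $t$. Among them we can choose at least $\lfloor\epsilon\Omega\rfloor/n^2$ for which the sets $\{j_i+t\}_i$ are disjoint. By a union bound, the property fails with probability at most
$$(\Omega+1)^{n+1}\,|\mathcal A|\,\exp\big(-\lfloor\epsilon\Omega\rfloor\,n^{-2}|\mathcal A|^{-n}\big).$$
This is below one when $\Omega$ is a large constant multiple of $(|\mathcal A|^n/\epsilon)^2$.

*Step 3: the error density.* Choose a distribution function $\Psi$ with positive density, bounded derivatives of all orders, and $\Psi(0)=1/2$. Require it to be affine on $[4M,4M+3]$ with slope $c_1M^{-2}$, for every $M\ge1$ and some small $c_1>0$. Let $\chi$ be smooth, compactly supported in $(0,1)$, and equal to one on $[1/(4n),1-1/(4n)]$. For $c\in\mathbb R^n$, let $R_c$ be the polynomial of degree below $n$ with coefficient vector $c$.

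For each $M$, use its catalogue to define
$$\mu(4M+z)=\eta\,\chi(\Omega z-j)\,R_{c(j)}(z)\quad\text{for }\ \frac j\Omega\le z<\frac{j+1}\Omega,\ \ 0\le j<3\Omega,$$
where $\eta=c_2M^{-2}\Omega^{-m-1}$. Set $\mu=0$ elsewhere. This function is smooth and tends to zero at infinity. For small $c_2$, its derivatives up to order $m+1$ are bounded and $|\mu'|\le\Psi'/2$.

Let $f$ be the standard logistic density, which satisfies $|f'|\le f$. Give $(\varepsilon_2,-\varepsilon_1)$ the density
$$\partial_z\big[\Psi(z)f(r-\mu(z))\big].$$
It is positive, integrates to one, and has the required smoothness. The marginal law of $\varepsilon_2$ is logistic, so $E\varepsilon_2^2=\pi^2/3<4$. An individual with $a+\theta=z$ is selected with probability $\Psi(z)$. Given selection, $\varepsilon_2$ equals $\mu(z)$ plus a logistic variable.

This density is now fixed. From here on take $M=\lceil\log J\rceil$, with the corresponding $\epsilon$, $\Omega$ and $\eta$.

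*Step 4: two hypotheses.* Fix $X$. Choose $u_0\in[0,1/\Omega)$ so that the fractional part of every $\Omega(a_i+u_0)$ lies in $[1/(4n),1-1/(4n)]$. This is possible because each $i$ excludes a fraction $1/(2n)$ of the choices.

Apply Step 2 with $j_i=\lfloor\Omega(a_i+u_0)\rfloor$, and put $u=u_0+t/\Omega$. We obtain a finite set $Z$ of pairs $(u,c)$ that comes within $2\epsilon$ of every point of $[0,1]\times[-2,2]^n$. On $Z$,
$$\mu(a_i+4M+u)=\eta R_c(a_i+u),\qquad i=1,\dots,n.\tag{A4}$$

Put $\Pi_i=\prod_{l\ne i}(a_i-a_l)$. Let $\chi_1$ be smooth with values in $[0,1]$, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Set $\zeta(a)=\prod_i\chi_1(\Pi_i/h)$. Given $a_i$, the variables $|a_i-a_l|$ are independent with densities at most two. Therefore
$$\Pr(\zeta<1)\le Ch\log^n(1/h).\tag{A5}$$
Where $\zeta>0$, let $I_X$ be the polynomial of degree below $n$ with $I_X(a_i)=x_i$ for all $i$. By Lagrange's formula, its coefficients are at most $C/h$ in absolute value.

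The two hypotheses are $\delta=0$ and $\delta=\Delta$, where $\Delta=c_3\eta h^\kappa$. Under each, define $d(u)\in\mathbb R^n$ by
$$\eta R_{d(u)}(z)=\delta\,\zeta(a)\,I_X(z-u),$$
with $d=0$ where $\zeta=0$. For small $c_3$, both $d$ and its derivative are bounded by one on $[0,2]$.

The image of $Z$ under $(u,c)\mapsto(u,\tilde c)$, with $\tilde c=c+d(u)$, thus comes within $4\epsilon$ of every point of $\mathcal B$. Its part inside $\mathcal B$ is $8\epsilon$-dense in $\mathcal B$. Draw $(u,\tilde c)$ from the measure of Step 1 on that part, and set $\theta=4M+u$ and $\gamma=0$. Taking the least admissible $u_0$ and the weights of minimum norm makes this rule measurable in $X$.

By (A4), individual $i$ is selected with probability $\Psi(4M+a_i+u)\ge1/2$, which is affine in $u$. Given selection,
$$y_i=\eta R_{\tilde c}(a_i+u)+\delta\,(1-\zeta(a))\,x_i+\text{logistic error}.\tag{A6}$$
Under the uniform law on $\mathcal B$, $\tilde c$ has mean zero and is independent of $u$. For $M\ge n+2$, moment matching therefore gives exactly
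$$p_{12}(X)=\int_0^1\Psi(4M+a_1+u)\Psi(4M+a_2+u)\,du,$$
$$b(X)=-\delta\,\zeta(a)\,(x_1-x_2)\,p_{12}(X).$$
The first function is affine in $a_1$ with slope below one. The derivatives of the second, up to order $\kappa$, are $O(\Delta h^{-\kappa})=o(1)$. So both hypotheses belong to $\mathcal C_\kappa(p_\varepsilon)$ for large $J$.

*Step 5: the hypotheses cannot be distinguished.* Call an experiment *ideal* if it uses the same selection probabilities and (A6), with $(u,\tilde c)$ exactly uniform on $\mathcal B$.

The logistic density is analytic and decays exponentially in the strip $|\operatorname{Im}z|\le1$. Cauchy's estimate gives $\|f^{(l)}\|_1\le C\,l!$. For each selection pattern, expand the conditional likelihood in the factor $\eta$ of (A6), to order $\lfloor M/n\rfloor-1$. Including the selection probabilities, the expansion is a polynomial in $(u,\tilde c)$ of degree at most $M$. Its remainder has $L^1$ norm at most $(C\eta)^{\lfloor M/n\rfloor}$.

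The polynomial has the same average in the actual and ideal experiments. Since $\eta\to0$, these experiments differ by at most $J^{-2}$ in total variation per sub-location for large $J$. Over the whole sample they differ by at most $1/J$.

The two ideal experiments differ only through the shifts $\Delta(1-\zeta)x_i$. The logistic location family has finite Fisher information. By convexity and (A5), their squared Hellinger distance over the whole sample is at most
$$CJ\Delta^2h\log^n(1/h)\le C\eta^2(\log J)^n\to0,$$
because $\eta\le\epsilon\le M^{-2n-4}$.

The total variation distance between the two actual experiments therefore tends to zero. Any estimator errs by at least $\Delta/2$, with probability at least $1/2-o(1)$, under one of the hypotheses. Finally, $\Omega\le CM^C$ implies $\Delta/2\ge J^{-\kappa/(2\kappa+1)}(\log J)^{-C}$ for a suitable $C$ and all large $J$. ∎

## References

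Amemiya, T. (1973): "Regression Analysis when the Dependent Variable Is Truncated Normal," *Econometrica*, 41, 997–1016.

Barp, A., F.-X. Briol, A. Duncan, M. Girolami and L. Mackey (2019): "Minimum Stein Discrepancy Estimators," *Advances in Neural Information Processing Systems*, 32.

Bartholdi, J. and L. Platzman (1982): "An O(N log N) Planar Travelling Salesman Heuristic Based on Spacefilling Curves," *Operations Research Letters*, 1, 121–125.

Black, S. (1999): "Do Better Schools Matter? Parental Valuation of Elementary Education," *Quarterly Journal of Economics*, 114, 577–599.

Bonhomme, S. (2012): "Functional Differencing," *Econometrica*, 80, 1337–1385.

Bonhomme, S. and K. Dano (2023): "Functional Differencing in Networks," arXiv:2307.11484.

Carrasco, M. and J.-P. Florens (2000): "Generalization of GMM to a Continuum of Moment Conditions," *Econometric Theory*, 16, 797–834.

Dhaene, G. and M. Weidner (2023): "Approximate Functional Differencing," arXiv:2301.13736.

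Duranton, G., L. Gobillon and H. Overman (2011): "Assessing the Effects of Local Taxation Using Microgeographic Data," *Economic Journal*, 121, 1017–1046.

Gallant, A. R. and D. Nychka (1987): "Semi-Nonparametric Maximum Likelihood Estimation," *Econometrica*, 55, 363–390.

Guth, L. (2016): *Polynomial Methods in Combinatorics*, American Mathematical Society.

Honoré, B. (1998): "IV Estimation of Panel Data Tobit Models with Normal Errors," manuscript, posted as arXiv:2401.04803.

Klein, A. and G. Tchuente (2020): "Spatial Differencing for Sample Selection Models with Unobserved Heterogeneity," arXiv:2009.06570.

Kline, P. and A. Santos (2012): "A Score Based Approach to Wild Bootstrap Inference," *Journal of Econometric Methods*, 1, 23–41.

Kyriazidou, E. (1997): "Estimation of a Panel Data Sample Selection Model," *Econometrica*, 65, 1335–1364.

Lepski, O., A. Nemirovski and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

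Lipshitz, L. (1988): "The Diagonal of a D-Finite Power Series Is D-Finite," *Journal of Algebra*, 113, 373–378.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Rochina-Barrachina, M. E. (1999): "A New Estimator for Panel Data Sample Selection Models," *Annales d'Économie et de Statistique*, 55/56, 153–181.

Sampford, M. (1953): "Some Inequalities on Mill's Ratio and Related Functions," *Annals of Mathematical Statistics*, 24, 130–132.

Vandermeulen, R. and C. Scott (2019): "An Operator Theoretic Approach to Nonparametric Mixture Models," *Annals of Statistics*, 47, 2704–2733.

Wooldridge, J. (1995): "Selection Corrections for Panel Data Models under Conditional Mean Independence Assumptions," *Journal of Econometrics*, 68, 115–132.

Zeilberger, D. (1990): "A Holonomic Systems Approach to Special Functions Identities," *Journal of Computational and Applied Mathematics*, 32, 321–368.
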